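\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{A sharp threshold for identifying known atoms among novel atoms in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how weak a dictionary atom can be and still be identified in a signal that also contains novel atoms of unknown number, shape and strength. We have $T$ observations of dimension $N$ in white Gaussian noise and a random dictionary of $M$ atoms, with $1\ll\log M\ll\min(N,T)$. A number $o(\min(N,T))$ of these atoms are present, with independent Gaussian amplitudes. The novel atoms form a background independent of the rest of the signal. We only ask that a fixed fraction of its normalized singular values stay bounded, which allows up to $(1-\delta)\min(N,T)$ novel atoms of arbitrary strengths. The critical signal-to-noise ratio is then $2\sqrt{\log M/J}$, where $J$ depends only on the singular values of the background. Above it, an atom is identified by a non-iterative rule that projects it on groups of singular vectors of the data and knows nothing about the background or the noise level. Below it, for a randomly oriented background, every algorithm with a bounded expected number of false reports misses the atom.
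\end{abstract}

\section{Introduction}

A dictionary is seldom complete. Besides a few known atoms, a signal usually contains novel atoms that are not in the dictionary, and these can be numerous and much stronger than the known ones. Otazu \cite{Ota}, building on a model of auditory scene analysis \cite{OL}, proposed to handle this situation with the Corrected Projections Algorithm (CPA). It assigns a presence parameter to every atom through one L2 regularized least-squares problem, and in simulations with a strong novel atom it did better than two standard sparse methods. The analysis in \cite{Ota} concerns only signals made of known atoms, which leaves two questions. How weak can a known atom be and still be identified among novel atoms? Does a method that only computes projections lose anything against a search over sparse representations?

We answer both questions, with the exact constant, for a random dictionary, Gaussian amplitudes and white Gaussian noise. There are $T$ observations of dimension $N$, with no restriction on the ratio $T/N$. The dictionary has $M$ atoms, $K$ false reports are tolerated, and $1\ll\log(M/K)\ll\min(N,T)$. Suppose that $o(\min(N,T))$ known atoms are present and that the background leaves a fixed fraction of the singular values bounded; section \ref{sec:alg} gives weaker conditions. Then the critical signal-to-noise ratio is
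\[
\gamma_*=2\sqrt{\log(M/K)/J},
\]
where $J$ measures how unevenly the noise energy is spread over the singular vectors of background plus noise. One projection rule, the same for all these backgrounds, identifies the atoms above $\gamma_*$. When the background is randomly oriented, no algorithm identifies an atom below $\gamma_*$. This includes L1 minimization and exhaustive search, even if they are told the singular values of the background and all the other known atoms that are present.

Classical detectors for a known direction in unknown interference use signal-free training data \cite{Kel} or a prescribed quadratic form in the atom \cite{Cap,Sch}. High-dimensional subspace methods such as \cite{VCH} work with sources that separate from the noise spectrum, and atoms near $\gamma_*$ are far too weak for that. The closest optimality result we know is that of Robinson and Latimer \cite{RL}, who find the best spectral shrinkage for the related Hotelling test; see also \cite{Dob} for tests based on eigenvalues alone. These results optimize within a class of statistics, for proportional dimensions and a bounded limiting spectrum. Information limits for a rank-one signal in rotationally invariant noise are studied in \cite{BCMX,Chen} at the scale of $N$ nats, whereas the information at stake here is $o(N)$. Our optimality holds among all algorithms, and it needs no limiting spectrum and no bound on the strongest novel atoms.

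Section \ref{sec:alg} presents the problem and the algorithm and bounds its false reports. Section \ref{sec:slow} proves the main tool, a property of singular vectors that holds for every background. Sections \ref{sec:above} and \ref{sec:below} treat atoms above and below the threshold. Section \ref{sec:cost} computes $J$. Standard Gaussian estimates are collected in the appendix.

\section{Grouped Projections Algorithm}\label{sec:alg}

\subsection{Problem statement}

The dictionary consists of unit vectors $b_1,\dots,b_M\in\mathbb R^N$. It is called random if they are independent and uniform on the sphere. We observe
\[
y(t)=\sum_{j\in A}A_j(t)\,b_j+w(t)+n(t),\qquad t=1,\dots,T .
\]
The active set $A$ has $k$ elements. The amplitudes $A_j(t)\sim\mathcal N(0,\gamma_j)$ and the noise vectors $n(t)\sim\mathcal N(0,I)$ are independent of each other and of the dictionary. We call $\gamma_j$ the power of atom $j$. The background $w(t)$ is the sum of the contributions of the novel atoms. Arranging the observations as columns and dividing by $\sqrt N$ gives
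\begin{equation}\label{model}
X=\sum_{j\in A}b_ja_j^\top+W+G,
\end{equation}
where $a_j\sim\mathcal N(0,\gamma_jI/N)$ and $G$ has independent $\mathcal N(0,1/N)$ entries. The $N$ by $T$ matrix $W$ is deterministic unless we say otherwise. Put
\[
m=\min(N,T),\qquad c=T/N,\qquad \kappa=\max(1,\sqrt c),\qquad\text{so that }T=m\kappa^2 .
\]
Limits are taken along arbitrary sequences of problems with $m\to\infty$. Our estimates are therefore uniform in $W$, and they apply conditionally to a random $W$ that is independent of the rest of the model. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Constants $C$ and $C_\epsilon$ may change from line to line.

An $N$ by $T$ matrix has singular values $s_1\ge\dots\ge s_m$ and singular vectors $u_i,v_i$. For $m<i\le N$ we set $s_i=0$ and $v_i=0$, and we take for the $u_i$ a uniformly random orthonormal basis of the left null space.

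\subsection{The algorithm}

Let $K\ge1$ be the tolerated number of false reports, and put $R=\log(M/K)$ and $L=\lceil\sqrt R\,\rceil$. We suppose $1\le L\le m$. Split the left singular vectors $u_1,\dots,u_m$ of $X$ into $L$ consecutive groups whose sizes differ by at most one. The vectors with $i>m$, if there are any, form group $0$. Let $n_l$ be the size of group $l$ and $\Pi_l$ the projection on its span. The presence parameter of an atom $b$ is
\begin{equation}\label{theta}
\theta(b)=-\frac12\sum_l n_l\log e_l=\frac12\sum_l n_l\,\psi(e_l),\qquad e_l=\frac{N\|\Pi_lb\|^2}{n_l},
\end{equation}
where $\psi(x)=x-1-\log x\ge0$. The two expressions agree because $\sum n_le_l=N$. The Grouped Projections Algorithm (GPA) reports atom $j$ if
\[
\theta(b_j)\ge R+R^{3/4}.
\]
It costs one singular value decomposition and $O(MNm)$ further operations, and it is unchanged when $X$ is rescaled.

Expression \eqref{theta} is Bartlett's statistic for equality of variances \cite{Bar}. Its use as a universal test follows the idea of Hoeffding \cite{Hoe}, and a continuous version appears as a rate function for random spectral measures in \cite{GR}.

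\begin{theorem}\label{thm:false}
If $b$ is uniform on the sphere and independent of $X$, then for $x\ge L+1$
\[
\Prob(\theta(b)\ge x)\le\Big(\frac{2ex}{L+1}\Big)^{L+1}e^{-x}.
\]
Hence, for a random dictionary and $R\to\infty$, the expected number of absent atoms reported by GPA is $o(K)$, whatever the background.
\end{theorem}

\begin{proof}
Write $b=g/\|g\|$ with $g$ standard Gaussian, and put $\zeta_l=\frac{n_l}2\psi(\|\Pi_lg\|^2/n_l)$. Then $\sum\zeta_l=\theta(b)+\frac N2\psi(\|g\|^2/N)\ge\theta(b)$. Given $X$, the $\zeta_l$ are independent, and the Chernoff bound for the two tails of a chi-square variable gives $\Prob(\zeta_l\ge t)\le2e^{-t}$. So $\E e^{(1-\delta)\zeta_l}\le2/\delta$ for $0<\delta\le1$. Markov's inequality with $\delta=(L+1)/x$ gives the bound. At $x=R+R^{3/4}$ it is $o(e^{-R})=o(K/M)$.
\end{proof}

\subsection{The threshold}

Let $Z=W+G$ be the signal without known atoms, and let $u_i$ be its left singular vectors. Define
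\begin{equation}\label{J}
D=GG^\top-cI,\qquad D_{ij}=u_i^\top Du_j,\qquad J(W)=\E\sum_{i=1}^ND_{ii}^2,\qquad\gamma_*=2\sqrt{R/J(W)} .
\end{equation}
Thus $D_{ii}=\|G^\top u_i\|^2-c$ is the excess noise energy along $u_i$. The number $J=J(W)$ depends only on the singular values of $W$, and $J\le\E\|D\|_F^2=T(1+1/N)$. We will use three conditions.
\begin{enumerate}
\item[(A1)] $R\to\infty$ and $R=o(m)$.
\item[(A2)] $k\le M/2$ and $\sum_{j\in A}\min(1,c\gamma_j)=o(m)$.
\item[(A3)] $\liminf J(W)/T>0$.
\end{enumerate}
Condition (A2) allows $o(m)$ known atoms of arbitrary powers, and many more weak ones. Theorem \ref{thm:J} shows that (A3) holds if a fixed fraction of the $m$ singular values of $W$ is bounded. In particular it holds for any $(1-\delta)m$ novel atoms.

\section{The noise energy varies slowly along the spectrum of any background}\label{sec:slow}

An observer who knew $W$ would test an atom $b$ with the quadratic form of $D$. An observer who sees only the data does not know the signs of the off-diagonal entries $D_{ij}$, and we will show that this makes them useless. The diagonal entries are also unknown to this observer. However, they are nearly constant on the groups of GPA, so the group energies extract what they have to offer.

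For a function $h$ write $h[Z]=\sum_{i\le N}h(s_i)u_iu_i^\top$. For $\im z=1$ let
\[
h_z(s)=\frac{z}{s^2-z^2}=\frac12\Big(\frac1{s-z}-\frac1{s+z}\Big),\qquad
\mathcal G=\begin{pmatrix}-zI&Z\\ Z^\top&-zI\end{pmatrix}^{-1}.
\]
The function $h_z$ is bounded by $1$ and has total variation at most $2$ on $[0,\infty)$. The matrix $h_z[Z]$ is the upper left block of $\mathcal G$, and $\|\mathcal G\|\le1$. The resolvent identity gives
\begin{equation}\label{pert}
\|h_z[Z+\Delta]-h_z[Z]\|_F\le3\min\big(\|\Delta\|_F,\sqrt{\rank\Delta}\big).
\end{equation}

\begin{theorem}\label{thm:slow}
For every $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. If $m\ge C_\epsilon$, then for every $W$ there are deterministic points $z_1,\dots,z_q$ with $\im z_p=1$ and $q\le C_\epsilon$ such that the class
\[
\mathcal H=\Big\{\sum_{p\le q}\lambda_p\im h_{z_p}:\ \lambda_p\in[-C_\epsilon\kappa,C_\epsilon\kappa]\Big\}
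\]
satisfies $\min_{h\in\mathcal H}\sum_{i\le N}(D_{ii}-h(s_i))^2\le\epsilon T$ with probability at least $1-\epsilon$.
\end{theorem}

This is a weak form of quantum ergodicity. Much finer results are known for Wigner and deformed Wigner matrices under regularity assumptions on the spectrum \cite{BY,Ben}, and the rotations in Step 2 below are those that generate the eigenvector flow of \cite{BY}. What we need here is uniformity over all $W$, $N$ and $T$.

\begin{proof}
Let $E_{\rm col}$ and $E_{\rm row}$ be the projections on the column and row spaces of $W$.

\emph{Step 1: few observations.} Suppose that $c\le c_0$, a small constant depending on $\epsilon$. With probability tending to one, $\|E_{\rm col}G\|$ and $\|G^\top G-I\|$ are $O(\sqrt c)$. For $i\le T$ we then have $s_i\ge\|(I-E_{\rm col})Gv_i\|\ge1/2$ and $\|Wv_i\|\le s_i+2$. From $s_iG^\top u_i=G^\top Gv_i+G^\top E_{\rm col}Wv_i$ we obtain
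\begin{equation}\label{smallc}
D_{ii}=s_i^{-2}+O(\sqrt c),\qquad i\le T .
\end{equation}
For $i>T$ the vector $u_i$ is, given $G$, uniform in a space of dimension $N-T$. Its conditional fourth moment satisfies $\E\|G^\top u_i\|^4\le3\|G\|_F^4/(N-T)^2$, and so $\E\sum_{i>T}D_{ii}^2\le CNc^2=CcT$.

The translates of $1/(1+s^2)$ span a dense subspace of $C_0(\mathbb R)$, because the Fourier transform of this function has no zero. Their even parts are the functions $\im h_z$. Choose one fixed combination $h$ of them that uniformly approximates a continuous function equal to $s^{-2}$ on $[1/2,\infty)$ and to $0$ at $0$. Subtracting $h(0)/(1+s^2)$ makes $h(0)=0$. This proves the theorem when $c_0$ is small enough.

From now on $c\ge c_0$, and constants may depend on $c_0$. In particular $N\kappa^2\le CT$.

\emph{Step 2: rotating a pair of singular vectors.} We claim that
\begin{equation}\label{key}
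\E\sum_{i\ne j}\frac{(D_{ii}-D_{jj})^2}{1+N|s_i-s_j|}\le CT .
\end{equation}
Choose $(U,V)$ uniformly among the full singular value decompositions of $Z$. Given the singular values $s$, the pair $(U,V)$ has density proportional to $f=\exp(-N\|Z-W\|_F^2/2)$ with respect to Haar measure on $O(N)\times O(T)$.

Fix $i<j$. Let $\partial$ be the derivative along the rotation with $\partial u_i=u_j$ and $\partial u_j=-u_i$, applied also to $v_i,v_j$ if $j\le m$. This rotation preserves Haar measure. With $G=Z-W$ and $G_{ij}=u_i^\top Gv_j$ we have
\[
\partial Z=(s_i-s_j)(u_iv_j^\top+u_jv_i^\top),\qquad
\partial\log f=-N(s_i-s_j)(G_{ij}+G_{ji}),
\]
and $\|\partial D\|\le2|s_i-s_j|\,\|G\|$. For $F=D_{ij}(D_{ii}-D_{jj})$ it follows that
\[
\big|\partial F+(D_{ii}-D_{jj})^2-4D_{ij}^2\big|\le8|s_i-s_j|\,\|G\|\,\|D\| .
\]
Integration by parts gives $\E[\partial F+F\,\partial\log f\mid s]=0$. Therefore
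\[
\E\big[(D_{ii}-D_{jj})^2\mid s\big]\le\E\Big[4D_{ij}^2+|s_i-s_j|\,\|D\|\big(2N|D_{ij}||G_{ij}+G_{ji}|+8\|G\|\big)\Bigm| s\Big].
\]
Divide by $1+N|s_i-s_j|$ and sum. With $\Gamma^2=\sum_{i\ne j}G_{ij}^2$, the left side of \eqref{key} is at most
\[
\E\big[4\|D\|_F^2+4\|D\|\,\|D\|_F\,\Gamma+8N\|D\|\,\|G\|\big].
\]
By the moment bounds in the appendix it remains to show that $\E\Gamma^2\le CN$.

If $c\le100$, use $\Gamma\le\|G\|_F$. If $c>100$, then $s_N\ge\sqrt c/2$ except with probability $e^{-T/32}$, by \eqref{smin}, and on the exceptional event we again use $\Gamma\le\|G\|_F$. Otherwise we use
\[
s_jGv_j=cu_j+Du_j+GE_{\rm row}W^\top u_j,\qquad\|W^\top u_j\|\le s_j+\|G\| .
\]
It shows that the component of $Gv_j$ orthogonal to $u_j$ has norm at most
\[
2\|D\|/\sqrt c+\|GE_{\rm row}\|(1+2\|G\|/\sqrt c),
\]
which has bounded moments. Summing the squares over $j$ proves \eqref{key}.

\emph{Step 3: sparse parts of the spectrum.} In Steps 3 and 4 we work on the event that $\|G\|/\kappa$, $\|D\|/\kappa$ and $\|GE_{\rm row}\|$ are at most $C$. Its probability tends to one. Let $\Sigma=(WW^\top+cI)^{1/2}$. The equation $ZZ^\top u_i=s_i^2u_i$ can be written as
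\[
(\Sigma-s_i)u_i=-(\Sigma+s_i)^{-1}\big(WE_{\rm row}G^\top+GE_{\rm row}W^\top+D\big)u_i .
\]
We have $\|(\Sigma+s_i)^{-1}W\|\le1$, $\|(\Sigma+s_i)^{-1}\|\le1/(\sqrt c+s_i)$ and $\|W^\top u_i\|\le s_i+\|G\|$. Hence $\|(\Sigma-s_i)u_i\|\le C$.

Cut $[0,\infty)$ into intervals of a large integer length $\ell$. For such an interval $\mathcal I$, let $E_{\mathcal I}$ be the spectral projection of $\Sigma$ on $\mathcal I$ and its neighbors. These projections are deterministic, and their ranks add up to at most $3N$. Let $\Omega$ be the union of the intervals with $\rank E_{\mathcal I}>N/\ell$. There are at most $3\ell$ of them.

If $s_i\in\mathcal I$, then $\|u_i-E_{\mathcal I}u_i\|\le C/\ell$, and so $|D_{ii}|\le|u_i^\top E_{\mathcal I}DE_{\mathcal I}u_i|+C\kappa/\ell$. Consequently
\begin{equation}\label{sparse}
\sum_{s_i\notin\Omega}D_{ii}^2\le2\sum_{\mathcal I\not\subset\Omega}\|E_{\mathcal I}DE_{\mathcal I}\|_F^2+CT/\ell^2 .
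\end{equation}
By \eqref{frob}, the right side has expectation at most $CT/\ell$ when $N\ge\ell$.

\emph{Step 4: dense parts of the spectrum.} Fix $\delta>0$ and an integer $n$, and let $N\ge2^n$. For $x\ge0$,
\[
\sum_{p=1}^n\frac{\mathbf 1\{x\le2^{-p}\}}{N2^{-p}}\le\frac4{1+Nx}.
\]
By \eqref{key} there is therefore a deterministic $\eta\in\{2^{-1},\dots,2^{-n}\}$ with
\[
\E\sum_{|s_i-s_j|\le\eta}(D_{ii}-D_{jj})^2\le CN\eta T/n .
\]
Define the local count and the local average
\[
\nu(s)=\sum_j\chi(s-s_j),\qquad g(s)=\frac{\sum_j\chi(s-s_j)D_{jj}}{\max(\nu(s),\delta N\eta)},\qquad\chi(x)=(1-|x|/\eta)_+ .
\]
The function $g$ is bounded by $\|D\|$ and has Lipschitz constant at most $2\|D\|/(\delta\eta^2)$. By Jensen's inequality, the sum of $(D_{ii}-g(s_i))^2$ over the indices with $\nu(s_i)\ge\delta N\eta$ has expectation at most $CT/(\delta n)$.

Let $\Omega'$ be the set of points within distance $1$ of $\Omega$. It is covered by $18\ell^2/\eta$ intervals of length $\eta/2$. If one of these contains an $s_i$ with $\nu(s_i)<\delta N\eta$, it contains at most $2\delta N\eta$ singular values. So $\Omega'$ contains at most $36\ell^2\delta N$ such $s_i$, and each has $(D_{ii}-g(s_i))^2\le4\|D\|^2$.

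Put $\tilde g(s)=(1-\operatorname{dist}(s,\Omega))_+\,g(s)$. Then
\[
|D_{ii}-\tilde g(s_i)|\le|D_{ii}|\,\mathbf 1\{s_i\notin\Omega\}+|D_{ii}-g(s_i)|\,\mathbf 1\{s_i\in\Omega'\}.
\]
Together with \eqref{sparse}, this bounds the expectation of $\sum_i(D_{ii}-\tilde g(s_i))^2$ on our event by
\[
CT\big(1/\ell+\ell^2\delta+1/(\delta n)\big).
\]
Choose $\ell$, then $\delta$, then $n$, to make this at most $\epsilon^2T/8$. By Markov's inequality the sum is at most $\epsilon T/4$ with probability at least $1-\epsilon$, for large $m$.

Finally, the even extension of $\tilde g/\kappa$ is $C_\epsilon$-Lipschitz and is supported on at most $C_\epsilon$ unit intervals determined by $W$. A partition of unity writes it as a sum of at most $C_\epsilon$ functions, each a deterministic translate of a member of one fixed compact subset of $C_0(\mathbb R)$. By compactness and the density statement of Step 1, $\tilde g$ is uniformly within $\frac12\sqrt{\epsilon T/N}$ of a member of a class $\mathcal H$ of the required form.
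\end{proof}

Let $\bar D=\sum_iD_{ii}u_iu_i^\top$ be the diagonal part of $D$. Let $\hat D=\sum_ln_l^{-1}\tr(\Pi_lD)\,\Pi_l$ be its average over the groups, formed here from $Z$.

\begin{corollary}\label{cor}
For every sequence of backgrounds:
\begin{enumerate}
\item[(a)] $\|\bar D\|_F^2=J+o_P(T)$, and if $L\to\infty$ also $\|\hat D\|_F^2=J+o_P(T)$;
\item[(b)] if $\rank\Delta_1=o(m)$ and $\|\Delta_2\|_F^2=o(m)$, then $J(W+\Delta_1+\Delta_2)=J(W)+o(T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\rho=\|D-\bar D\|_F$, so that $\|\bar D\|_F^2=\|D\|_F^2-\rho^2$, and put $d=\min_{h\in\mathcal H}\|D-h[Z]\|_F$. By Theorem \ref{thm:slow}, $\rho\le d\le\rho+\sqrt{\epsilon T}$ with probability at least $1-\epsilon$. By \eqref{pert} the gradient of $d$ in $G$ has norm at most $2\|G\|+C_\epsilon\kappa$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}d\le C_\epsilon\kappa^2/N=o(T)$. Since $\epsilon$ is arbitrary and $\|D\|_F/\sqrt T\to1$ in $L^2$, the first statement of (a) follows.

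Every $h\in\mathcal H$ has total variation at most $C_\epsilon\kappa$, and $n_l\le2m/L$ for $l\ge1$. So $h[Z]$ is within Frobenius distance $C_\epsilon\sqrt{T/L}$ of a combination of the $\Pi_l$. The matrix $\hat D$ is the combination closest to $\bar D$, hence $\|\bar D-\hat D\|_F=o_P(\sqrt T)$.

For (b), let $Z'=Z+\Delta_1+\Delta_2$ and let $\rho'$ be the corresponding value of $\rho$. By \eqref{pert},
\[
\rho'\le\min_{h\in\mathcal H}\|D-h[Z']\|_F\le d+o(\sqrt T).
\]
Thus $\rho'\le\rho+o_P(\sqrt T)$. Exchange the two backgrounds and use (a).
\end{proof}

\section{GPA identifies the atoms above the threshold}\label{sec:above}

\subsection{Weak atoms}

Consider one atom $b$, uniform on the sphere, with power $\gamma$. Under $\Prob_1$ the data are $X=W+G+ba^\top$. Under $\Prob_0$ they are $X=W+G$, independent of $b$. The objects of the previous section are functions of $(Z,W)$ and of the choice of singular vectors. We now evaluate them at $(X,W)$, so that $D=(X-W)(X-W)^\top-cI$. The likelihood ratio is
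\begin{equation}\label{LR}
\Lambda=\frac{d\Prob_1}{d\Prob_0}=\exp\Big(\frac{N\beta}2\,b^\top Db-\frac T2\big(\log(1+\gamma)-\beta\big)\Big),\qquad\beta=\frac\gamma{1+\gamma}.
\end{equation}
We call the atom weak if $T\gamma^2\to\infty$ and $\gamma\kappa\to0$. The constant subtracted in the exponent is then $(1+o(1))T\gamma^2/4$.

\begin{lemma}\label{lem:weak}
Let the atom be weak and let $L\to\infty$.
\begin{enumerate}
\item[(a)] The laws of $(X,W)$ under $\Prob_0$ and $\Prob_1$ are at total variation distance $o(1)$. With suitable deterministic error terms, the event $\mathcal E$ defined by
\[
\|D\|\le C\kappa,\quad\gamma|\tr D|\le1,\quad\|D\|_F^2=T+o(T),\quad\|\bar D\|_F^2=J+o(T),\quad\|\hat D\|_F^2=J+o(T)
\]
has probability tending to one under both laws.
\item[(b)] Let $B$ be a real symmetric matrix determined by $X$, $W$ and the singular vectors, with $\|B\|\le C\kappa$ and $\|B\|_F^2\le CT$ on $\mathcal E$. Under $\Prob_1$,
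\[
N\,b^\top Bb=\tr B+\gamma\tr(BD)+o_P(\gamma T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) uses the standard second moment of the spiked model \cite{PWBM}. If $b'$ is an independent copy of $b$, a Gaussian integral and \eqref{sphere} give
\[
\E_0(\E_b\Lambda)^2=\E\big(1-\gamma^2(b^\top b')^2\big)^{-T/2}\le\E\,e^{T\gamma^2(b^\top b')^2}\le e^{O(c\gamma^2)}\to1 .
\]
This bounds the total variation distance. Corollary \ref{cor} and the appendix give $\Prob_0(\mathcal E)\to1$.

For (b), put $\xi=Nb^\top Bb-\tr B-\gamma\tr(BD)$ and fix $|\lambda|\le1$. Change measure by \eqref{LR} and apply \eqref{sphere} to the matrix $\beta D+\lambda\gamma B$, whose norm is $o(1)$ on $\mathcal E$. The term $\beta^2\|D\|_F^2/4$ cancels the constant in \eqref{LR}, and the cross term cancels $\lambda\gamma^2\tr(BD)/2$, both up to $o(T\gamma^2)$. Hence
\[
\E_1\big[\mathbf 1_{\mathcal E}\,e^{\lambda\gamma\xi/2}\big]\le\exp\big(C\lambda^2T\gamma^2+o(T\gamma^2)\big).
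\]
Taking $\lambda$ small and of either sign gives $\Prob_1(|\xi|>\delta\gamma T)\to0$ for every $\delta>0$.
\end{proof}

\subsection{A resolvent identity}

For stronger atoms we use the usual rank-one resolvent formula, as in \cite{BGN,Noi}. For $Z=W+G$ let $P$ and $Q$ be the traces of the two diagonal blocks of $\mathcal G$, divided by $N$:
\[
P=\frac1N\tr h_z[Z],\qquad Q=P+\frac{1-c}z .
\]

\begin{lemma}\label{lem:res}
Let $c$ be bounded away from zero, and let $z$ be deterministic with $\im z=1$. Then $|P|\le1$, and $|PQ|\le C\kappa$ with probability tending to one. Moreover:
\begin{enumerate}
\item[(a)] for $X=Z+ba^\top$ and any power $\gamma$,
\[
b^\top h_z[X]\,b=\frac{P+O_P(N^{-1/2})}{1+x},\qquad x=-\gamma PQ+O_P\big((1+\gamma\kappa)N^{-1/2}\big);
\]
\item[(b)] $N^{-1}\tr\big((GG^\top-cI)\,h_z[Z]\big)=P^2Q+o_P(\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|s^2-z^2|\ge\max(1,s)$, we have $|Q|\,\|h_z[Z]\|\le1+|1-c|/\max(1,s_N)$. By \eqref{smin} this is at most $C\kappa$ with probability tending to one.

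Let $(g_{pq})$ be the $2$ by $2$ matrix of the bilinear form $\mathcal G$ on the vectors $(b,0)$ and $(0,a/\sqrt\gamma)$. The Woodbury formula gives
\[
b^\top h_z[X]\,b=\frac{g_{11}}{(1+\sqrt\gamma\,g_{12})^2-\gamma g_{11}g_{22}} .
\]
Chebyshev's inequality, given $Z$, yields
\[
g_{11}=P+O_P(\|h_z[Z]\|N^{-1/2}),\qquad g_{12}=O_P(N^{-1/2}),\qquad g_{22}=Q+O_P(\kappa N^{-1/2}).
\]
This proves (a).

For (b), take the weak power $\gamma=N^{-1/4}/\kappa$. By (a), $b^\top h_z[X]b=P+\gamma P^2Q+o_P(\gamma\kappa)$. Let $P',Q'$ be the values of $P,Q$ for $X$. Lemma \ref{lem:weak}(b), applied to the real and imaginary parts of $\kappa h_z[X]$, gives
\[
b^\top h_z[X]b=P'+\gamma N^{-1}\tr(Dh_z[X])+o_P(\gamma\kappa).
\]
The two resolvents differ by a matrix of rank at most two, so $|P'-P|=|Q'-Q|\le4/N$. By Lemma \ref{lem:weak}(a) we also have $|P'Q'|=O_P(\kappa)$. Comparing the two expansions shows that $N^{-1}\tr(Dh_z[X])=P'^2Q'+o_P(\kappa)$ under $\Prob_1$. This statement involves only $(X,W)$, so it also holds under $\Prob_0$, where it is (b).
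\end{proof}

\subsection{Atoms of any strength}

\begin{theorem}\label{thm:above}
Assume (A1), (A2) and (A3), let the dictionary be random, and fix $\epsilon>0$. Uniformly over the present atoms with $\gamma_j\ge(1+\epsilon)\gamma_*$, the probability that GPA reports atom $j$ tends to one.
\end{theorem}

\begin{proof}
Fix such an atom $b$, of power $\gamma$, and add the other present atoms to $W$. Those with $c\gamma_j\ge1$ add a matrix of rank $o(m)$. The others add a matrix whose expected squared Frobenius norm is $\sum c\gamma_j=o(m)$. By Corollary \ref{cor}(b), $J$ changes by $o_P(T)$. After conditioning on these atoms and decreasing $\epsilon$, we may assume that $X=Z+ba^\top$. By passing to subsequences it is enough to treat three cases.

\emph{Case 1: $\gamma\kappa\to0$.} The atom is weak, since $T\gamma^2\ge R$. For $t<1$ we have $\psi(e)\ge te+\log(1-t)$. Apply this in each group, with $t$ the eigenvalue of $\gamma\hat D$ on that group. Lemma \ref{lem:weak} and the identity $\tr(\hat DD)=\|\hat D\|_F^2$ give
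\[
2\theta(b)\ge\gamma Nb^\top\hat Db+\tr\log(I-\gamma\hat D)=\frac{\gamma^2}2\|\hat D\|_F^2+o_P(T\gamma^2)=\frac{\gamma^2}2\big(J+o_P(T)\big).
\]
By (A3), $\theta(b)\ge(1+\epsilon)R$ with probability tending to one.

\emph{Case 2: $\gamma\kappa$ and $c$ are bounded away from zero.} Apply Theorem \ref{thm:slow} to $Z$ with a small $\epsilon'$. By (A3) and Corollary \ref{cor}, with probability at least $1-\epsilon'-o(1)$ some $h\in\mathcal H$ has $\tr((GG^\top-cI)h[Z])\ge J/2$. By Lemma \ref{lem:res}(b), one of the boundedly many points $z=z_p$ then has $|P^2Q|\ge\delta\kappa$, for a constant $\delta>0$.

For this point both $|P|$ and $|PQ|/\kappa$ are bounded away from zero. So is $|x|$ in Lemma \ref{lem:res}(a), and therefore so is
\[
\Big|b^\top h_z[X]b-\frac1N\tr h_z[X]\Big|=\Big|\sum_ih_z(s_i)\Big((u_i^\top b)^2-\frac1N\Big)\Big| ,
\]
where $s_i,u_i$ now belong to $X$. Replace $h_z$ on each group by one of its values there. Its oscillations add up to at most $2$, so the last expression is at most $3S+8/L$, where $S=\sum_l\big|\,\|\Pi_lb\|^2-n_l/N\big|$. Thus $S$ is bounded away from zero. Pinsker's inequality gives $\theta(b)\ge NS^2/4\gg R$. Finally let $\epsilon'\to0$.

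\emph{Case 3: $\gamma$ is bounded away from zero and $c\to0$.} Let $s_i,u_i,v_i$ belong to $Z$. By Step 1 of Theorem \ref{thm:slow} and Corollary \ref{cor}, with probability tending to one $s_i\ge1/2$ for $i\le T$, and $\sum_{i\le T}s_i^{-4}=J+o_P(T)$. Hence $\sum_{i\le T}s_i^{-2}\ge J/5$. Put $\alpha=X^\top b=Z^\top b+a$. Chebyshev's inequality, given $Z$, yields
\[
y:=\alpha^\top(Z^\top Z)^{-1}\alpha=\sum_{i\le T}\Big(u_i^\top b+\frac{v_i^\top a}{s_i}\Big)^2=(1+o_P(1))\Big(c+\frac\gamma N\sum_{i\le T}s_i^{-2}\Big).
\]
We have $X^\top X=\alpha\alpha^\top+Z^\top(I-bb^\top)Z\preceq\alpha\alpha^\top+Z^\top Z$. So the squared projection of $b$ on the range of $X$ satisfies
\[
\alpha^\top(X^\top X)^{-1}\alpha\ge\frac y{1+y}\ge(1+\delta)c
\]
for a constant $\delta>0$. By convexity of $\psi$, $\theta(b)\ge\frac T2\psi(1+\delta)\gg R$.
\end{proof}

If all present atoms are above the threshold and $K=k$, Theorems \ref{thm:false} and \ref{thm:above} show that GPA recovers the active set with $o(k)$ errors in expectation.

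\section{No algorithm identifies the atoms below the threshold}\label{sec:below}

An algorithm that knew $W$ could subtract it, so a lower bound must express that the atoms in $W$ are novel. We call the background randomly oriented if $W=O_1W_0O_2^\top$, where $W_0$ is fixed and $O_1,O_2$ are independent Haar orthogonal matrices. Novel atoms generated as in \cite{Ota}, with uniform directions and white Gaussian amplitudes, give such a background conditionally on its singular values, whatever their number and powers.

\begin{theorem}\label{thm:below}
Assume (A1) and $k\le M/2$, and fix $\epsilon>0$. Let the dictionary be arbitrary, let the indices of the present atoms be chosen uniformly without replacement, and let the background be randomly oriented. Consider any algorithm that reports $O(K)$ absent atoms in expectation, and a present atom whose power satisfies
\begin{equation}\label{below}
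\gamma\le(1-\epsilon)\gamma_*,\qquad T\gamma^2=O(R).
\end{equation}
The probability that the algorithm reports this atom tends to zero. This holds even if the algorithm is given $W_0$, all the powers, and the indices and amplitudes of the other present atoms. Under (A3), the first condition in \eqref{below} implies the second.
\end{theorem}

\begin{proof}
We use a truncated second moment argument, a standard method for spiked models \cite{PWBM}. Take $\Prob_0$ and $\Prob_1$ as in section \ref{sec:above}, with the random $W$. We first show that, uniformly over tests $\varphi(X,b)\in[0,1]$,
\begin{equation}\label{test}
\E_1\varphi\le o(1)+\big(e^{(1-\epsilon')R}\,\E_0\varphi\big)^{1/2}
\end{equation}
for a constant $\epsilon'>0$. If $T\gamma^2\le R/2$, this follows from the Cauchy--Schwarz inequality and $\E_0\Lambda^2=(1-\gamma^2)^{-T/2}\le e^{T\gamma^2}$. Otherwise $T\gamma^2$ is of order $R$ and $\gamma^2\kappa^2=T\gamma^2/m\to0$, so the atom is weak.

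For signs $\omega\in\{\pm1\}^N$, let $O$ be the orthogonal map $u_i\mapsto\omega_iu_i$. Let $O'$ send $v_i$ to $\omega_iv_i$ for $i\le m$ and fix the orthogonal complement of these vectors. Then $OXO'^\top=X$. Under $\Prob_0$, the law of $W$ given $X$ has density proportional to $\exp(-N\|X-W\|_F^2/2)$ with respect to a rotationally invariant law. It is therefore preserved by $W\mapsto OWO'^\top$. This map replaces $D$ by the matrix $D^\omega$ with entries $\omega_i\omega_jD_{ij}$. It leaves $\bar D$ and the event $\mathcal E$ unchanged.

By Lemma \ref{lem:weak} with $B=\bar D$, there is a deterministic $t=\gamma^2J/2+o(T\gamma^2)$ such that
\[
\mathcal F=\mathcal E\cap\Big\{\frac{N\beta}2\,b^\top\bar Db\le t\Big\}
\]
has $\Prob_1(\mathcal F)\to1$. This event is also unchanged by the signs. Let $\Lambda^\omega$ be \eqref{LR} with $D^\omega$ in place of $D$, and let $\bar\Lambda$ be its average over $\omega$. Then
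\begin{equation}\label{CS}
\E_1[\varphi\mathbf 1_{\mathcal F}]=\E_0[\varphi\mathbf 1_{\mathcal F}\bar\Lambda]\le\big(\E_0\varphi\cdot\E_0[\mathbf 1_{\mathcal F}\bar\Lambda^2]\big)^{1/2}.
\end{equation}

For two sign vectors put $B=D^\omega+D^{\omega'}-\bar D$. Then $\tr B=\tr D$, $\|B\|\le3\|D\|$, and
\[
\|B\|_F^2=2\|D\|_F^2-\|\bar D\|_F^2+2V,\qquad V=\sum_{i\ne j}\omega_i\omega_i'\,\omega_j\omega_j'\,D_{ij}^2 .
\]
On $\mathcal E$, bound $\mathbf 1_{\mathcal F}$ by $\exp(t-\frac{N\beta}2b^\top\bar Db)$ and apply \eqref{sphere} to $\beta B$. This gives
\begin{align*}
\log\E_b\big[\mathbf 1_{\mathcal F}\Lambda^\omega\Lambda^{\omega'}\big]
&\le t-\frac{T\gamma^2}2+\frac{\gamma^2}4(2T-J)+\frac{\beta^2}2V+o(T\gamma^2)\\
&=\frac{\gamma^2J}4+\frac{\beta^2}2V+o(T\gamma^2).
\end{align*}
The products $\omega_i\omega_i'$ are independent uniform signs. The variable $V$ has mean zero, and changing the $i$-th sign changes it by at most $4\|Du_i\|^2$. By the bounded differences inequality,
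\[
\log\E_{\omega,\omega'}e^{\beta^2V/2}\le\frac{\beta^4}2\sum_i\|Du_i\|^4\le\frac{\beta^4}2\|D\|^2\|D\|_F^2=o(T\gamma^2).
\]
Hence $\E_0[\mathbf 1_{\mathcal F}\bar\Lambda^2]\le\exp(\gamma^2J/4+o(R))$. Since $\gamma^2J/4\le(1-\epsilon)^2R$, inequality \eqref{CS} proves \eqref{test}.

We return to the algorithm. Condition on the other present atoms and their amplitudes, and subtract them. The index of our atom is uniform among $M'\ge M/2$ remaining candidates. Modify the algorithm so that it reports nothing whenever it would report more than $KR$ candidates. By Markov's inequality this changes its overall probability of success by $O(1/R)$.

Let $\varphi_j(X)$ be the probability that the modified algorithm reports candidate $j$. Then
\[
\frac1{M'}\sum_j\E_0\varphi_j\le\frac{KR}{M'}\le2Re^{-R}.
\]
Choose orthogonal matrices $O_b$, measurable in $b$, with $O_bb_j=b$. By rotational invariance the test $\varphi_j(O_b^\top X)$ has the same error probabilities for a uniform atom as $\varphi_j$ has for $b_j$. Apply \eqref{test} to it and average over $j$. By Jensen's inequality the probability of success is at most $o(1)+(2Re^{-\epsilon'R})^{1/2}$, which tends to zero.
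\end{proof}

Theorem \ref{thm:below} also explains (A3). If $J=o(T)$, no algorithm identifies an atom at any constant multiple of the power $\sqrt{R/T}$ that is needed without novel atoms. So (A3) excludes only backgrounds that raise the threshold by an unbounded factor.

\section{The cost of novel atoms}\label{sec:cost}

Let $\sigma_1,\dots,\sigma_m$ be the singular values of $W$. For proportional dimensions we use the following results of Dozier and Silverstein \cite{DS1,DS2}. Suppose that $T/N$ tends to a limit $c\in(0,\infty)$ and that the eigenvalue distribution of $WW^\top$ converges weakly to a probability measure $H$. Then the distribution $N^{-1}\sum_{i\le N}\delta_{s_i}$ for $Z=W+G$ converges almost surely to a deterministic probability measure $\mu$, which has a continuous density on $(0,\infty)$. Its transform $P(z)=\int h_z\,d\mu$ extends continuously to $(0,\infty)$ from the upper half-plane and satisfies
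\begin{equation}\label{DS}
P=\int\frac{(z+P)\,dH(\lambda)}{\lambda-(z+P)(z+Q)},\qquad Q=P+\frac{1-c}z .
\end{equation}

\begin{theorem}\label{thm:J}
\begin{enumerate}
\item[(a)] If $\rank W=o(m)$, then $J=T+o(T)$.
\item[(b)] If $T/N\to0$, then $J=\sum_{i\le T}(1+\sigma_i^2)^{-2}+o(T)$.
\item[(c)] Under the assumptions stated before \eqref{DS}, $J/N\to\int\phi^2\,d\mu$, where
\[
\phi(s)=|P(s)|^2+2\re\big(P(s)Q(s)\big),\qquad s>0 .
\]
If $\mu$ has an atom at $0$, the value $\phi(0)$ is determined by $\int\phi\,d\mu=0$.
\item[(d)] If at least $\delta m$ of the $\sigma_i$ are at most $C$, for fixed $\delta,C>0$, then (A3) holds.
\item[(e)] If $N,T$ are fixed and $W$ has rank $r<m$ with distinct nonzero singular values, then
\[
\lim_{t\to\infty}J(tW)=(T-r)(1-r/N)^2+O(T/N).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $W=0$ we have $\bar D=D$, so $J(0)=T(1+1/N)$. Apply Corollary \ref{cor}(b).

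(b) The bounds in Step 1 of Theorem \ref{thm:slow} give $\|Zv\|^2=(1+\|Wv\|^2)(1+O(\sqrt c))$ for all unit vectors $v$. Hence $s_i^2=(1+\sigma_i^2)(1+O(\sqrt c))$. Now use \eqref{smallc}, the bound on the null space that follows it, and Corollary \ref{cor}(a).

(c) The signed measures $N^{-1}\sum D_{ii}\delta_{s_i}$ are dominated by $\|D\|\,N^{-1}\sum\delta_{s_i}$. By Lemma \ref{lem:res}(b), their integrals of $h_z$ converge to $P^2Q$. So they converge weakly in probability to $\phi\,d\mu$, where $\phi$ is bounded and $\int h_z\phi\,d\mu=P^2Q$. The total mass is $\lim N^{-1}\tr D=0$. On $(0,\infty)$, Stieltjes inversion gives $\phi=\im(P^2Q)/\im P$ for $\mu$-almost every $s$. This is the stated formula, because $\im Q=\im P$ there.

For bounded continuous $h$ we have
\[
\frac1N\sum_iD_{ii}^2-\frac1N\sum_i(D_{ii}-h(s_i))^2\longrightarrow\int(2h\phi-h^2)\,d\mu
\]
in probability, uniformly over any uniformly bounded class with a common Lipschitz constant. Letting $h$ approximate $\phi$ in $L^2(\mu)$ gives the lower bound on $J/N$. Taking the best $h$ in the class $\mathcal H$ of Theorem \ref{thm:slow} gives the upper bound.

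(d) By (b) and a subsequence argument we may assume that $c$ is bounded away from zero. Take $z=\sqrt c+i$, and let $P,Q$ be as in Lemma \ref{lem:res}. By Weyl's inequality and \eqref{smin}, with probability tending to one at least $\delta m$ of $s_1,\dots,s_m$ lie within a constant of $\sqrt c$. Since $\im h_z\ge0$ everywhere, $\im P$ and $\im Q$ are bounded away from zero. Also $|Q|\ge(c-1)/|z|-1$. So $|P^2Q|\ge\delta'\kappa$ for a constant $\delta'>0$. Lemma \ref{lem:res}(b) gives
\[
\sqrt N\,\|\bar D\|_F\ge|\tr(Dh_z[Z])|\ge\delta'N\kappa/2,
\]
and $N\kappa^2\ge T$.

(e) Take $W$ diagonal, and split $G$ into blocks after $r$ rows and $r$ columns. As $t\to\infty$, the first $r$ left singular vectors of $tW+G$ tend to coordinate vectors, up to sign. Each contributes $2T/N^2$ to $J$. By the Schur complement formula, $\mathcal G$ tends to the corresponding resolvent of the block $G_{22}$, padded with zeros. So the other $u_i$ tend in law to the left singular vectors of $G_{22}$. For these,
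\[
D_{ii}=u_i^\top\Big(G_{22}G_{22}^\top-\frac{T-r}NI\Big)u_i+\Big(\|G_{21}^\top u_i\|^2-\frac rN\Big).
\]
Given $G_{22}$ and $u_i$, the second term has mean zero and variance $2r/N^2$. By \eqref{frob} and dominated convergence, the limit of $J$ is
\[
\frac{(N-r)(N-r+1)(T-r)+2rT+2r(N-r)}{N^2}. \qedhere
\]
\end{proof}

By (a), any $o(\min(N,T))$ novel atoms leave the threshold asymptotically unchanged, however strong they are. In the limit described in (e), with $r\le(1-\delta)m$, the threshold is
\[
\gamma_*\sim\frac{2}{1-r/N}\sqrt{\frac{\log(M/K)}{T-r}} .
\]
In this limit each novel atom costs one dimension and one observation.

\section{Discussion}

The simulations in \cite{Ota} suggested that a presence parameter built from projections can withstand strong novel atoms. Under (A1)--(A3) we have proved that one such parameter reaches the information-theoretic threshold, including the constant. It tests each atom separately and never estimates the background. Nevertheless, neither a joint search over the dictionary nor knowledge of the singular values of the background would lower its threshold.

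These results concern GPA, and we make no claim that CPA itself is optimal. They are asymptotic, and the proof of Theorem \ref{thm:slow} gives only a slow rate of convergence. Condition (A1) requires many more than $\log(M/K)$ observations, so it does not describe the simulations with $T=10$ in \cite{Ota}. The guarantees for GPA need a random dictionary that is independent of the background, and the proofs use Gaussian noise. We have not determined the threshold when $J=o(T)$, or when the known atoms form a fixed fraction of the spectrum, where cancelling them jointly may help.

\section{Appendix}

\subsection{Gaussian matrices}

Consider an $n_1$ by $n_2$ standard Gaussian matrix with $n_1\le n_2$. Its largest singular value exceeds $\sqrt{n_2}+\sqrt{n_1}+t$ with probability at most $e^{-t^2/2}$. Its smallest singular value is below $\sqrt{n_2}-\sqrt{n_1}-t$ with at most the same probability \cite{DSz}. It follows that $\|G\|/\kappa$, $\|D\|/\kappa$ and $\|GE_{\rm row}\|$ have bounded moments of every order. They are also below an absolute constant with probability tending to one.

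If $T\ge2N$, restrict $Z$ to a subspace of dimension $T-N$ in the kernel of $W$. There $Z$ coincides with $G$, so for every $W$
\begin{equation}\label{smin}
\Prob\big(s_N(Z)<\sqrt{c-1}-1-t\big)\le e^{-Nt^2/2}.
\end{equation}

In a fixed orthonormal basis, the entries of $D=GG^\top-cI$ are centered, with variance $2T/N^2$ on the diagonal and $T/N^2$ off it. For a deterministic projection $E$ of rank $n$ this gives
\begin{equation}\label{frob}
\E\|EDE\|_F^2=n(n+1)T/N^2 .
\end{equation}
Also $\E(\tr D)^2=2c$. The Poincar\'e inequality $\operatorname{Var}f(G)\le N^{-1}\E\|\nabla f\|_F^2$ gives $\operatorname{Var}\|D\|_F\le C\kappa^2/N$. Hence $\|D\|_F/\sqrt T\to1$ in $L^2$.

\subsection{Quadratic forms on the sphere}

If $b$ is uniform on the unit sphere and $B$ is symmetric with $\|B\|\le1/4$, then
\begin{equation}\label{sphere}
\log\E\exp\Big(\frac N2b^\top Bb\Big)\le\frac12\tr B+\frac14\big(1+3\|B\|\big)\|B\|_F^2 .
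\end{equation}
To see this, put $B_0=B-N^{-1}(\tr B)I$, so that $\|B_0\|\le2\|B\|$ and $\|B_0\|_F\le\|B\|_F$. Write $b=g/\|g\|$ with $g$ standard Gaussian. Then $Nb^\top B_0b=\E[g^\top B_0g\mid b]$, and Jensen's inequality gives $\E\exp(\frac N2b^\top B_0b)\le\det(I-B_0)^{-1/2}$. Now use $\tr B_0=0$ and $-\log(1-x)\le x+\frac12x^2(1+\frac43|x|)$ for $|x|\le1/2$.

\begin{thebibliography}{99}
\bibitem{BCMX} J. Barbier, F. Camilli, M. Mondelli and Y. Xu. Information limits and Thouless--Anderson--Palmer equations for spiked matrix models with structured noise. arXiv:2405.20993.
\bibitem{Bar} M. S. Bartlett. Properties of sufficiency and statistical tests. \emph{Proc. Roy. Soc. London A} 160, 1937.
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111, 2012.
\bibitem{Ben} L. Benigni. Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56, 2020.
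\bibitem{BY} P. Bourgade and H.-T. Yau. The eigenvector moment flow and local quantum unique ergodicity. \emph{Comm. Math. Phys.} 350, 2017.
\bibitem{Cap} J. Capon. High-resolution frequency-wavenumber spectrum analysis. \emph{Proc. IEEE} 57, 1969.
\bibitem{Chen} Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma and H. Zhang. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797.
\bibitem{DSz} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\bibitem{Dob} E. Dobriban. Sharp detection in PCA under correlations: all eigenvalues matter. \emph{Ann. Statist.} 45, 2017.
\bibitem{DS1} R. B. Dozier and J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. \emph{J. Multivariate Anal.} 98, 2007.
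\bibitem{DS2} R. B. Dozier and J. W. Silverstein. Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices. \emph{J. Multivariate Anal.} 98, 2007.
\bibitem{GR} F. Gamboa and A. Rouault. Large deviations for random spectral measures and sum rules. \emph{Appl. Math. Res. Express}, 2011.
\bibitem{Hoe} W. Hoeffding. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{Kel} E. J. Kelly. An adaptive detection algorithm. \emph{IEEE Trans. Aerosp. Electron. Syst.} 22, 1986.
\bibitem{Noi} N. Noiry. Spectral measures of spiked random matrices. arXiv:1903.11731.
\bibitem{Ota} G. H. Otazu. Robust method for finding sparse solutions to linear inverse problems using an L2 regularization. arXiv:1701.00573.
\bibitem{OL} G. H. Otazu and C. Leibold. A corticothalamic circuit model for sound identification in complex scenes. \emph{PLoS ONE} 6, 2011.
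\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2018.
\bibitem{RL} B. D. Robinson and V. Latimer. Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.
\bibitem{Sch} R. O. Schmidt. Multiple emitter location and signal parameter estimation. \emph{IEEE Trans. Antennas Propag.} 34, 1986.
\bibitem{VCH} J. Vinogradova, R. Couillet and W. Hachem. Statistical inference in large antenna arrays under unknown noise pattern. arXiv:1301.0306.
\end{thebibliography}

\end{document}
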